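# Strict Descent of the Restarted Anderson Accelerated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Liu, and Milzarek proved that, near a nondegenerate minimizer, a step of restarted Anderson acceleration (AA-R) reduces the objective as much as a gradient step, up to a cubic error. Their theorem assumes that the history matrices stay uniformly well conditioned along the whole run. We remove both the error term and this assumption. If the Hessian has sufficiently many distinct eigenvalues, then from every initial point in an explicit set of density one at the minimizer, each accelerated step is strictly better than the gradient step. The margin is asymptotically optimal, and uniform conditioning becomes a conclusion. Under the original hypotheses, we show that the error term can be dropped for memory $m\ge2$ and has exact worst-case order six for $m=1$. We apply these results to a monotone globalization and show by examples that descent can fail at exceptional initial points or without restarting.

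## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $\nabla f$ is Lipschitz continuous with constant $L$. The gradient method iterates the map $g(x):=x-\frac1L\nabla f(x)$, whose residual is $h(x):=g(x)-x$.

Anderson acceleration (AA) [1] finds the affine combination of stored residuals with the smallest norm and applies the same weights to the stored values of $g$. The restarted version AA-R clears its memory every $m+1$ iterations, so that iteration $k$ uses $\hat m=\mathrm{mod}(k,m+1)$ earlier iterates.

The weights are computed without reference to the values of $f$. Nevertheless, Ouyang, Liu, and Milzarek [12, Theorem 3.6] proved the local estimate
$$f(x^{k+1})\le f(g(x^k))+O(\|\nabla f(x^{k-\hat m})\|^3).\tag{1.1}$$
This allows the accelerated step to be worse than the gradient step. It also requires a bound on the condition numbers of all history matrices that the method will ever produce. We address the following question:

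> *Is every accelerated step of unmodified AA-R strictly better than a gradient step, under a condition on the initial point alone?*

### 1.1. Related Work and Literature

Most analyses of AA concern residuals. On affine problems, full-memory AA is essentially GMRES [18]. Local results for nonlinear maps and general memory typically assume bounded weights or sufficiently independent histories [4, 13, 16]. Finer convergence factors are obtained in [6, 8, 9], where the nonlinear theorems of [6, 9] again rely on bounded weights. Such bounds can be enforced by adaptive restarts [3, 19]. In particular, Wei, Bao, Liu, and Yang [19] compare a safeguarded cycle with its linearization up to second order. Without safeguards, AA can cycle or diverge on strongly convex problems [11, 14]. A recent residual-based globalization is given in [2].

Less is known about function values. For the conjugate residual method (CR) on convex quadratics, monotonicity is established in [5, 10], in the tradition of [7]. For AA-R on nonquadratic functions, (1.1) is the strongest result known to us. Its proof passes through GMRES, CR, and the conjugate gradient method. The quadratic inequality in [12, subsection 3.5] contains nonnegative terms that are discarded in (1.1). They vanish when $L$ equals the largest Hessian eigenvalue, and the perturbation argument that transfers the inequality to $f$ uses the conditioning hypothesis.

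We use two ideas from earlier work. Orthogonalized histories and their short recurrences for symmetric problems appear in [15, 19]. Vecharynski and Langou [17] showed that the reduction factors of successive cycles of restarted GMRES are nondecreasing for normal matrices. Subsection 3.5 develops a perturbed version of that principle for nonlinear AA-R.

### 1.2. Contributions

Let $\ell\le L$ be the largest eigenvalue of the Hessian at the minimizer.

- We give an explicit set of initial points from which AA-R converges, stays uniformly well conditioned, and satisfies $f(x^{k+1})<f(g(x^k))$ at every accelerated step. Moreover,
$$f(x^{k+1})\le f(g(x^k))-\Big[\frac1{2\ell}\Big(1-\frac\ell L\Big)^2-o(1)\Big]\|\nabla f(x^k)\|^2,$$
and the constant is optimal. The set has density one at the minimizer if the Hessian has at least $m+1$ distinct eigenvalues (at least $2m+1$ below $L$, if $\ell=L$).
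- Under exactly the hypotheses of [12], we replace the cubic error in (1.1) by a negative quadratic term whenever $m\ge2$ or $\ell<L$. In the remaining case, the optimal exponent of the error is six.
- We prove local acceptance for a globalization that tests plain sufficient decrease, without the nonmonotone allowance used in [12].
- We show that, for $m\ge2$, some initial points must be excluded. We also show that AA with a sliding window can increase a convex quadratic by an arbitrarily large factor, for every memory.

### 1.3. Organization

Section 2 states the assumptions and the algorithm. Section 3 contains the descent theorems and their proofs. The globalization is analyzed in section 4, and section 5 presents the examples.

### 1.4. Notation

We write $h^k:=h(x^k)$ and, for $\hat m\ge1$,
$$X_k:=[x^{k-\hat m+1}-x^{k-\hat m},\dots,x^k-x^{k-\hat m}],\qquad H_k:=[h^{k-\hat m+1}-h^{k-\hat m},\dots,h^k-h^{k-\hat m}].$$
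The gain over the gradient step is
$$\Delta_k:=f(g(x^k))-f(x^{k+1}).$$
Norms are Euclidean or spectral, and $\mathbb B_r(x)$ is an open ball. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $m$, on $f$, and on the data in Assumption 2.1.

## 2. Anderson Acceleration with Restarting

Our standing assumptions are those of [12].

**Assumption 2.1.** There are a stationary point $x^\star$ and $r,\mu>0$ such that:

- (A.1) $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.
- (A.2) $f$ is $\mu$-strongly convex on $\mathbb B_r(x^\star)$.
- (A.3) $\nabla^2f$ is Lipschitz on $\mathbb B_r(x^\star)$.

The estimate (1.1) needs one more condition, which we assume only in Theorem 3.4:

- (A.4) The condition number of $X_k^\top X_k$ is at most $M^2$ for all $k$ with $\hat m\ge1$.

**Algorithm 2.1 (AA-R).** Choose $x^0$ and $m\ge1$. For $k=0,1,\dots$:

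1. Set $\hat m=\mathrm{mod}(k,m+1)$.
2. If $\hat m=0$, set $\hat x^k=x^k$ and $\hat h^k=h^k$. Otherwise choose $\alpha^k\in\operatorname{argmin}_\alpha\|h^{k-\hat m}+H_k\alpha\|$ and set
$$\hat x^k=x^{k-\hat m}+X_k\alpha^k,\qquad \hat h^k=h^{k-\hat m}+H_k\alpha^k.$$
3. Set $x^{k+1}=\hat x^k+\hat h^k$.

A *cycle* consists of the $m+1$ iterations between restarts. The method stops if a cycle would start at a stationary point. We set
$$\ell:=\lambda_{\max}(\nabla^2f(x^\star)),\qquad \omega:=\frac1\ell\Big(1-\frac\ell L\Big)^2.$$

## 3. Convergence and Descent Properties of AA-R

Dividing $f$ by $L$ does not change the iterates. In all proofs and auxiliary statements we therefore take $L=1$, $x^\star=0$, and $f(0)=0$. With $B:=\nabla^2f(0)$ and $T:=I-B$, we have $\mu I\preceq B\preceq\ell I\preceq I$ and
$$\mu\|x\|\le\|h(x)\|\le\|x\|,\qquad h(x)=-Bx+O(\|x\|^2)\qquad\text{on }\mathbb B_r(0).\tag{3.1}$$
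Let $\gamma$ be the smallest nonzero eigenvalue of $T$, with $\gamma:=1$ if $T=0$. Then $\|T^2v\|\ge\gamma\|Tv\|$ for all $v$.

### 3.1. Basic Estimates for One Cycle

Consider a cycle starting at $x^0\ne0$ in
$$U:=\{x\in\mathbb B_r(x^\star):\|h(x)\|<\bar\varepsilon\},\qquad\bar\varepsilon\le1.$$
Put $\varepsilon:=\|h^0\|$, $\delta:=\varepsilon^2$, $V_j:=\operatorname{span}\{h^i-h^0:i\le j\}$, and
$$y_j:=\hat h^j,\qquad u_j:=y_j-h^{j+1},\qquad d_j:=y_{j-1}-y_j,\qquad s_j:=\hat x^j-\hat x^{j-1}.$$
The vector $y_j$ is the point of smallest norm in $h^0+V_j$. Hence $\|y_j\|\le\|h^j\|$, the norms $\|y_j\|$ are nonincreasing, and for $j\le m$,
$$y_j\perp V_j,\qquad u_{j-1},d_j\in V_j,\qquad d_j\perp V_{j-1},\qquad\langle y_j,y_i\rangle=\|y_j\|^2\quad(i\le j).\tag{3.2}$$
For $0\le k\le m$ and a constant $K_0\ge1$, consider the condition
$$(\mathrm R_k)\qquad\qquad k=0\quad\text{or}\quad\|y_{k-1}\|\ge K_0\delta.$$
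It says that the least-squares residual has not yet dropped to the size of the linearization error.

**Lemma 3.1.** *Let (A.1)–(A.3) hold, let $K_0$ be sufficiently large, and let $\bar\varepsilon$ be sufficiently small. If $(\mathrm R_k)$ holds, then $h^0,\dots,h^k$ are affinely independent and the following statements are true.*

*(i) For $j\le k$, we have $\alpha^j=O(1)$, $x^{j+1}=O(\varepsilon)$, and*
$$u_j=By_j+O(\delta),\qquad h^{j+1}=Ty_j+O(\delta).\tag{3.3}$$
*If also $\|y_j\|\ge K_0\delta$, then $\|h^{j+1}\|\le(1-\mu/2)\|y_j\|$.*

*(ii) For $j<k$, define*
$$\beta_{ji}:=\frac{\langle u_j,d_i\rangle}{\|d_i\|^2},\qquad q_j:=u_j-\sum_{i=1}^j\beta_{ji}d_i,\qquad a_j:=\frac{\langle y_j,u_j\rangle}{\|q_j\|^2}.$$
*Then $|\beta_{ji}|\le8/\mu$, $\mu/8\le a_j\le2/\mu$, and*
$$d_{j+1}=a_j\Big(u_j-\sum_{i=1}^j\beta_{ji}d_i\Big),\qquad s_{j+1}=a_j\Big(y_j-\sum_{i=1}^j\beta_{ji}s_i\Big),\tag{3.4}$$
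$$\tfrac\mu4\|y_j\|\le\|d_{j+1}\|\le\|y_j\|,\qquad Bs_{j+1}=d_{j+1}+O(\delta).\tag{3.5}$$
*The implied constants do not depend on $K_0$.*

*Proof.* Suppose inductively that $h^0,\dots,h^j$ are affinely independent, that $x^i=O(\varepsilon)$ and $\alpha^i=O(1)$ for $i\le j$, and that (ii) holds for all indices below $j$. This is true for $j=0$.

By (3.1), $y_j=-B\hat x^j+O(\delta)$. The point $x^{j+1}=\hat x^j+y_j$ is $O(\varepsilon)$, so it lies in $\mathbb B_r(0)$. Applying (3.1) to it gives (3.3). The last claim of (i) follows from $\|T\|\le1-\mu$.

Now let $j<k$, so that $\|y_j\|\ge K_0\delta$. For large $K_0$, (3.2) and (3.3) give
$$\langle y_j,q_j\rangle=\langle y_j,u_j\rangle\ge\tfrac\mu2\|y_j\|^2,\qquad\tfrac\mu2\|y_j\|\le\|q_j\|\le\|u_j\|\le2\|y_j\|.$$
Here we used that $d_1,\dots,d_j$ is an orthogonal basis of $V_j$. Thus $V_{j+1}$ is the orthogonal sum of $V_j$ and $\operatorname{span}\{q_j\}\neq\{0\}$, and $d_{j+1}=a_jq_j$. The displayed inequalities yield the bounds on $a_j$ and $\|d_{j+1}\|$. They also give $|\beta_{ji}|\le2\|y_j\|/\|d_i\|\le8/\mu$.

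We have obtained
$$y_{j+1}=y_j-a_j\Big(y_j-h^{j+1}-\sum_{i=1}^j\beta_{ji}(y_{i-1}-y_i)\Big).$$
Both sides are affine combinations of the affinely independent vectors $h^0,\dots,h^{j+1}$, so their weights agree. This proves $\alpha^{j+1}=O(1)$. Applying the same weights to $x^0,\dots,x^{j+1}$ proves the second identity in (3.4). The last relation in (3.5) follows from $y_i=-B\hat x^i+O(\delta)$ for $i=j,j+1$.

The induction has at most $m$ steps, and the bounds on $a_j$ and $\beta_{ji}$ involve only $\mu$. Hence the constants are independent of $K_0$. ∎

### 3.2. Local Descent Properties of AA-R

Let $\lambda_1,\dots,\lambda_p$ be the distinct eigenvalues of $\nabla^2f(x^\star)$ that are smaller than $L$, and let $\Pi_1,\dots,\Pi_p$ be the orthogonal projections onto their eigenspaces. Set $N:=m+1$ if $\ell<L$, and $N:=2m+1$ if $\ell=L$. For $K,\bar r>0$, define
$$\Omega:=\Big\{x:\ 0<\|x-x^\star\|<\bar r,\ \ \|\Pi_i(x-x^\star)\|\ge K\|x-x^\star\|^{3/2}\text{ for at least }N\text{ indices }i\Big\}.$$

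If $p\ge N$ and $t<\bar r$, then $\mathbb B_t(x^\star)\setminus\Omega$ is covered by $N$ slabs of width $2Kt^{3/2}$. It therefore occupies a fraction $O(\sqrt t)$ of the ball, so $\Omega$ has density one at $x^\star$. If $p<N$, then $\Omega$ is empty.

Our main result is the following.

**Theorem 3.2.** *Let (A.1)–(A.3) hold. There are $K,\bar r,c,C>0$ such that, for every $x^0\in\Omega$, Algorithm 2.1 has the following properties.*

*(i) Every subproblem has a unique solution, (A.4) holds with $M=C\|x^0-x^\star\|^{-1/2}$, $x^k\to x^\star$, and*
$$0<\|\nabla f(x^{k+1})\|\le\Big(1-\frac\mu{2L}\Big)\|\nabla f(x^k)\|\qquad\text{for all }k.$$

*(ii) For every $k$ with $\hat m\ge1$,*
$$f(x^{k+1})\le f(g(x^k))-c\,\|x^0-x^\star\|\,\|\nabla f(x^k)\|^2<f(g(x^k)).$$

*(iii) For every $k$ with $\hat m\ge1$, and with $\xi_k:=C\|\nabla f(x^{k-\hat m})\|^{1/2}$,*
$$f(x^{k+1})\le f(g(x^k))-\Big(\frac\omega2-\xi_k\Big)\|\nabla f(x^k)\|^2,\qquad f(x^{k+1})\le f(x^k)-\Big(\frac1{2\ell}-\xi_k\Big)\|\nabla f(x^k)\|^2.$$

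By the last inequality, the accelerated steps asymptotically achieve the decrease guaranteed for the step size $1/\ell$, however much $L$ overestimates $\ell$.

The next two theorems impose no condition on the number of eigenvalues.

**Theorem 3.3.** *Let (A.1)–(A.3) hold. There are $K_0,\bar\varepsilon,c,C>0$ such that, if $\hat m\ge1$, $x^{k-\hat m}\in U\setminus\{x^\star\}$, and $\|\hat h^{k-1}\|\ge K_0\|h^{k-\hat m}\|^2$, then*
$$\Delta_k\ge\frac\omega2\|\nabla f(x^k)\|^2-C\|\nabla f(x^k)\|\,\|\nabla f(x^{k-\hat m})\|^2,\tag{3.6}$$
$$\Delta_k\ge c\,\frac{\|\nabla f(x^k)\|^4}{\|\nabla f(x^{k-\hat m})\|^2}-C\|\nabla f(x^{k-\hat m})\|^4.\tag{3.7}$$

**Theorem 3.4.** *Let (A.1)–(A.4) hold. There are a neighborhood of $x^\star$ and constants $c,C>0$, which may depend on $M$, such that for $x^0$ in this neighborhood and all $k$ with $\hat m\ge1$,*
$$f(x^{k+1})\le f(g(x^k))+\begin{cases}-c\,\|\nabla f(x^{k-\hat m})\|^2&\text{if }m\ge2\text{ or }\ell<L,\\ \phantom{-}C\|\nabla f(x^{k-\hat m})\|^6&\text{if }m=1\text{ and }\ell=L.\end{cases}$$
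*The exponent $6$ cannot be increased.*

The proofs proceed as follows. Subsection 3.3 shows that (3.4) is nearly the short recurrence of CR. Subsection 3.4 uses this to write $\Delta_k$ as a sum of nearly nonnegative terms, which proves Theorem 3.3. Subsection 3.5 shows that a lower bound on the least-squares residuals of the first two cycles persists for all later cycles. Subsection 3.6 combines these facts.

### 3.3. Connecting AA-R and CR

In this subsection and the next, we fix $1\le k\le m$, assume $(\mathrm R_k)$, and abbreviate
$$y:=y_k,\quad z:=y_{k-1},\quad a:=a_{k-1},\quad\beta_i:=\beta_{k-1,i},\quad w:=\sum_{i=1}^{k-1}\beta_id_i,\quad\eta:=\frac\delta{\|z\|}\le\frac1{K_0}.$$
Lemma 3.1 gives $\|y\|\le\|h^k\|\le\|z\|\le\varepsilon$.

For $i<j\le k$, we have $u_i\in V_j$. The symmetry of $B$ therefore yields
$$\langle By_j,y_i\rangle=\langle y_j,u_i\rangle+O(\delta\|y_j\|)=O(\delta\|y_j\|).\tag{3.8}$$
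Consequently, for $1\le i\le j\le k$,
$$\langle By_j,d_i\rangle=-\mathbf 1_{\{i=j\}}\langle y_j,By_j\rangle+O(\delta\|y_j\|).\tag{3.9}$$

**Lemma 3.5.** *If $K_0$ is sufficiently large, there is a scalar $\pi$ such that*
$$\langle y,s_k\rangle=a(1+\pi)\|y\|^2,\qquad\pi\ge c\,\frac{\|w\|^2}{\|z\|^2}-C\eta^2.$$

*Proof.* For $0\le j<k$, define recursively
$$\pi_j:=-\sum_{i=1}^j\beta_{ji}\tau_i,\qquad\tau_{j+1}:=a_j(1+\pi_j).$$
These numbers are $O(1)$. Induction using (3.2) and (3.4) gives $\langle y,s_j\rangle=\tau_j\|y\|^2$ for $j\le k$. The identity thus holds with $\pi:=\pi_{k-1}$. For $k=1$, we have $\pi=0$ and $w=0$, so let $k\ge2$.

Put $b_j:=\langle y_j,By_j\rangle/\|d_j\|^2\ge0$. By (3.3), (3.5), and (3.9),
$$\beta_{ji}=-\mathbf 1_{\{i=j\}}b_j+O(\delta/\|d_i\|),\qquad\pi_j=b_j\tau_j+O(\delta/\|y_{j-1}\|)\qquad(1\le i\le j<k).$$
The last error is at most $1/2$ in absolute value when $K_0$ is large. By induction, $\tau_j\ge\mu/16$ for all $j\le k$.

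Let $t:=\|z\|/\|y_{k-2}\|$. By (3.5), $b_{k-1}\ge\mu t^2$ and $b_{k-1}\|d_{k-1}\|\le4t\|z\|/\mu$. Hence
$$\pi\ge ct^2-C\eta t\ge\tfrac c2t^2-C'\eta^2,\qquad\|w\|\le b_{k-1}\|d_{k-1}\|+C\delta\le C(t+\eta)\|z\|.$$
Together these prove the inequality. ∎

### 3.4. Connecting the Accelerated Step and the Gradient Step

Set
$$\theta:=1-1/a,\qquad D:=h^k-y,\qquad e:=x^{k+1}-g(x^k).$$
Since $D\in V_k$, we have $\|h^k\|^2=\|y\|^2+\|D\|^2$.

**Proposition 3.6.** *We have $D=\theta d_k-w$, $e=B^{-1}TD+O(\eta\|D\|)$, and*
$$\Delta_k=a(\theta^2+\pi)\|y\|^2+\theta\langle y,Ty\rangle+\tfrac12\langle e,Be\rangle+O\big(\eta\|y\|\|D\|+\delta\|e\|\big).\tag{3.10}$$

*Proof.* Let $s:=\hat x^k-x^k=s_k-z$, so that $e=s-D$. Since $D=d_k-u_{k-1}$, (3.4) gives
$$D=\theta d_k-\sum_{i<k}\beta_id_i,\qquad s=\theta s_k-\sum_{i<k}\beta_is_i.$$
The $d_i$ are orthogonal and have norm at least $\mu\|z\|/4$. Thus
$$|\theta|+\sum_{i<k}|\beta_i|=O(\|D\|/\|z\|).$$
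Combining this with (3.5) and (3.9), we obtain
$$Bs=D+O(\eta\|D\|),\qquad\langle By,D\rangle=-\theta\langle y,By\rangle+O(\eta\|y\|\|D\|).$$
The first relation proves the formula for $e$. Since $y\perp D$, it also gives $\langle By,s\rangle=O(\eta\|y\|\|D\|)$.

By Lemma 3.5 and (3.2), $\langle y,s\rangle=(a-1+a\pi)\|y\|^2$. Expanding $\langle y-By,s-D\rangle$ and using $a-1-\theta=a\theta^2$, we find
$$\langle Ty,e\rangle=a(\theta^2+\pi)\|y\|^2+\theta\langle y,Ty\rangle+O(\eta\|y\|\|D\|).$$

Both $x^{k+1}$ and $g(x^k)$ are $O(\varepsilon)$. Taylor's formula at $x^{k+1}$ therefore gives
$$\Delta_k=\langle h^{k+1},e\rangle+\tfrac12\langle e,Be\rangle+O(\varepsilon\|e\|^2).$$
Now (3.10) follows from $h^{k+1}=Ty+O(\delta)$ and $\varepsilon\|e\|=O(\delta)$. ∎

*Proof of Theorem 3.3.* It suffices to treat the first cycle. We have
$$\frac1a\le\frac{\|u_{k-1}\|^2}{\langle z,u_{k-1}\rangle}=\frac{\|Bz\|^2}{\langle z,Bz\rangle}+O(\eta).$$
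Using $BT\succeq(1-\ell)B$ and $BT\succeq\mu T^2$, we deduce
$$\theta\ge\theta_0-C\eta,\qquad1\ge\theta_0:=\frac{\langle z,BTz\rangle}{\langle z,Bz\rangle}\ge\max\Big\{1-\ell,\ \mu\frac{\|Tz\|^2}{\|z\|^2}\Big\}.\tag{3.11}$$

*Proof of (3.6).* Write $a\theta^2=\varphi(\theta)$ with $\varphi(t):=t^2/(1-t)$. This function is convex on $(-\infty,1)$, with $\varphi(1-\ell)=\omega$ and $\varphi'(1-\ell)=\ell^{-2}-1\ge0$. Hence (3.11) gives $a\theta^2\ge\omega-C\eta$.

We also have $\pi\ge-C\eta^2$ and $\theta\langle y,Ty\rangle\ge-C\eta\|y\|^2$. Since $B^{-1}T^2\succeq\omega I$, Proposition 3.6 gives $\langle e,Be\rangle\ge(\omega-C\eta)\|D\|^2$. Substituting into (3.10) and using $\|e\|=O(\|h^k\|)$ yields
$$\Delta_k\ge\omega\|y\|^2+\tfrac\omega2\|D\|^2-C\eta\|h^k\|^2-C\delta\|h^k\|.$$
This implies (3.6), because $\eta\|h^k\|\le\delta$.

*Proof of (3.7).* Put $Z:=\|y\|\|D\|/\|z\|$. Since $\|D\|^2\le\theta^2\|z\|^2+\|w\|^2$, Lemma 3.5 gives
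$$a(\theta^2+\pi)\|y\|^2\ge cZ^2-C\delta^2.$$
The error in (3.10) is $O(\delta Z+\delta\|e\|)$. By Young's inequality,
$$\Delta_k\ge\theta\langle y,Ty\rangle+\tfrac\mu4\|e\|^2-C\delta^2.$$
Next, $\|e\|\ge\|TD\|-C\delta$ and $\theta\langle y,Ty\rangle\ge\theta_0\|Ty\|^2-C\eta\|h^k\|^2$. As $h^k=y+D$ and $0\le\theta_0\le1$, it follows that
$$\Delta_k\ge c\,\theta_0\|Th^k\|^2-C\delta\frac{\|h^k\|^2}{\|z\|}-C\delta^2.\tag{3.12}$$
From $h^k=Tz+O(\delta)$, we obtain
$$\|Th^k\|\ge\gamma\|Tz\|-C\delta,\qquad\|Tz\|\ge\|h^k\|-C\delta.\tag{3.13}$$
Together with (3.11) and $\delta\le\|z\|$, this gives
$$\theta_0\|Th^k\|^2\ge c\frac{\|Tz\|^4}{\|z\|^2}-C\delta^2\ge c'\frac{\|h^k\|^4}{\|z\|^2}-C'\delta^2.$$
Young's inequality absorbs the middle term of (3.12). Since $\|z\|\le\varepsilon$, we arrive at (3.7). ∎

### 3.5. Connecting Consecutive Cycles

Let $\mathcal P$ be the set of polynomials $P$ of degree at most $m$ with $P(0)=1$ and with coefficients bounded in absolute value by a constant $C_1$. Define
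$$\Psi(v):=\min_{P\in\mathcal P}\|P(B)v\|.$$

**Lemma 3.7.** *If first $C_1$ and then $K_0$ are chosen sufficiently large, the following hold.*

*(i) Under $(\mathrm R_k)$, we have $y_k=P(B)h^0+O(\delta)$ for some $P\in\mathcal P$.*

*(ii) Under $(\mathrm R_m)$, we have $\langle y_m,Q(B)h^0\rangle=\|y_m\|^2+O(\delta\|y_m\|)$ for all $Q\in\mathcal P$.*

*(iii) If $\Psi(h^0)\ge2K_0\delta$, then $\|y_m\|\ge\Psi(h^0)-K_0\delta\ge K_0\delta$.*

*Proof.* By (3.3) and (3.4),
$$y_{j+1}=y_j-a_jBy_j+a_j\sum_{i=1}^j\beta_{ji}(y_{i-1}-y_i)+O(\delta)\qquad(j<k).$$
The coefficients are bounded. Each step raises the degree by at most one and preserves the value $1$ at zero. This proves (i).

For (ii), note that $Bh^0=u_0+O(\delta)$ and $Bd_j=u_{j-1}-u_j+O(\delta)$. By (3.4), each $u_j$ with $j<m$ is a combination of $d_1,\dots,d_{j+1}$ with bounded coefficients. By induction, for $1\le i\le m$, the vector $B^ih^0$ is such a combination of $d_1,\dots,d_i$, up to $O(\delta)$. Now apply (3.2).

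For (iii), let $K_0$ exceed the implied constant in (i). Then $(\mathrm R_k)$ implies $\|y_k\|\ge\Psi(h^0)-K_0\delta\ge K_0\delta$, and induction on $k$ proves the claim. ∎

From now on, $K_0$ and $U$ are fixed. For the cycle with index $\nu\ge0$, set
$$v_\nu:=h^{\nu(m+1)},\qquad\bar y_\nu:=\hat h^{\nu(m+1)+m},\qquad\varepsilon_\nu:=\|v_\nu\|,\qquad\rho_\nu:=\|\bar y_\nu\|.$$
Call the cycle *regular* if it starts in $U\setminus\{0\}$ and $\rho_\nu\ge K_0\varepsilon_\nu^2$. For a regular cycle, put $\chi_\nu:=\varepsilon_\nu^2/\rho_\nu$. Lemma 3.1 shows that the next cycle starts in $U$, with
$$v_{\nu+1}=T\bar y_\nu+O(\varepsilon_\nu^2),\qquad\varepsilon_{\nu+1}\le(1-\tfrac\mu2)\rho_\nu\le(1-\tfrac\mu2)\varepsilon_\nu.\tag{3.14}$$

**Proposition 3.8.** *There is $K_1\ge K_0$ with the following property. Put $\sigma:=K_1\sqrt{\varepsilon_0}$. If cycles $0$ and $1$ are regular and*
$$\rho_0\ge\sigma\varepsilon_0,\qquad\rho_1\ge2\sigma\rho_0,$$
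*then every cycle is regular and satisfies $\rho_\nu\ge\sigma\varepsilon_\nu$.*

*Proof.* Suppose that cycles $\nu-1$ and $\nu$ are regular, and let $Q\in\mathcal P$. The matrices $Q(B)$ and $T$ are symmetric and commute. By Lemma 3.7(ii) and (3.14),
$$\begin{aligned}\rho_\nu^2&=\langle\bar y_\nu,Q(B)v_\nu\rangle+O(\varepsilon_\nu^2\rho_\nu)\\&=\langle Q(B)T\bar y_\nu,\bar y_{\nu-1}\rangle+O(\varepsilon_{\nu-1}^2\rho_\nu)\\&=\langle Q(B)v_{\nu+1},\bar y_{\nu-1}\rangle+O(\varepsilon_{\nu-1}^2\rho_\nu+\varepsilon_\nu^2\rho_{\nu-1}).\end{aligned}$$
Apply the Cauchy–Schwarz inequality, minimize over $Q$, and divide by $\rho_\nu\rho_{\nu-1}$. Since $\varepsilon_{\nu+1}^2/\rho_\nu\le\chi_\nu$, there is a constant $C_2$ with
$$\frac{\Psi(v_{\nu+1})-K_0\varepsilon_{\nu+1}^2}{\rho_\nu}\ge\frac{\rho_\nu}{\rho_{\nu-1}}-C_2(\chi_{\nu-1}+\chi_\nu).\tag{3.15}$$

Choose $K_1:=\max\{K_0,2\sqrt{C_2/\mu}\}$. We show by induction on $\nu\ge1$ that cycles $0,\dots,\nu$ are regular, that $\rho_j\ge\sigma\varepsilon_j$ for $j\le\nu$, and that
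$$\frac{\rho_\nu}{\rho_{\nu-1}}\ge2\sigma-C_2\sum_{j=1}^{\nu-1}(\chi_{j-1}+\chi_j).\tag{3.16}$$
The case $\nu=1$ is the hypothesis. If the claim holds for $\nu$, then $\chi_j\le\varepsilon_j/\sigma$ for $j\le\nu$, and (3.14) gives
$$C_2\sum_{j=1}^{\nu}(\chi_{j-1}+\chi_j)\le\frac{4C_2\varepsilon_0}{\mu\sigma}\le\sigma.$$
By (3.15) and (3.16),
$$\Psi(v_{\nu+1})-K_0\varepsilon_{\nu+1}^2\ge\sigma\rho_\nu\ge\sigma\varepsilon_{\nu+1}\ge K_0\varepsilon_{\nu+1}^2.$$
Since $\rho_\nu>0$, this shows $v_{\nu+1}\ne0$. Lemma 3.7(iii) now gives $\rho_{\nu+1}\ge\Psi(v_{\nu+1})-K_0\varepsilon_{\nu+1}^2$. Hence cycle $\nu+1$ is regular and $\rho_{\nu+1}\ge\sigma\varepsilon_{\nu+1}$. Finally, (3.15) yields (3.16) for $\nu+1$. ∎

### 3.6. Proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2.* We first verify the hypotheses of Proposition 3.8. Throughout, $K\ge1$ is large, $\bar r$ is small, and the constants $c,C$ are independent of $K$.

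*The first cycle.* By (3.1), $\|\Pi_iv_0\|\ge\frac\mu2K\varepsilon_0^{3/2}$ for $N$ indices $i$. Let $R$ be a polynomial of degree less than $N$ with $R(0)=1$. Lagrange interpolation at the corresponding $N$ eigenvalues shows that $|R(\lambda_i)|\ge c$ for one of these indices. As $\lambda_i<1$, we obtain
$$\|R(B)v_0\|\ge\|TR(B)v_0\|\ge cK\varepsilon_0^{3/2}.\tag{3.17}$$
By Lemma 3.7(iii), cycle $0$ is regular and $\rho_0\ge cK\varepsilon_0^{3/2}$.

*The second cycle.* We claim that
$$\Psi(v_1)\ge cK\sqrt{\varepsilon_0}\,\rho_0.\tag{3.18}$$
Let $Q\in\mathcal P$. If $\ell=1$, then Lemma 3.7(i) and (3.14) give
$$Q(B)v_1=TQ(B)P(B)v_0+O(\varepsilon_0^2),\qquad\deg(QP)\le2m<N.$$
In this case (3.18) follows from (3.17) and $\rho_0\le\varepsilon_0$.

If $\ell<1$, then $T$ is invertible, and Lemma 3.7(ii) gives
$$\rho_0^2=\langle Q(B)T\bar y_0,T^{-1}v_0\rangle+O(\varepsilon_0^3)\le C\varepsilon_0\|Q(B)v_1\|+C\varepsilon_0^3.$$
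For large $K$, the last term is at most $\rho_0^2/2$. Thus $\|Q(B)v_1\|\ge c\rho_0^2/\varepsilon_0$, which again implies (3.18).

Since $\varepsilon_1^2\le\varepsilon_0\rho_0$, Lemma 3.7(iii) and (3.18) show that cycle $1$ is regular and $\rho_1\ge cK\sqrt{\varepsilon_0}\rho_0$. For large $K$, Proposition 3.8 applies. Consequently, every iteration $k$ of every cycle $\nu$ satisfies
$$\|h^k\|\ge\|\hat h^k\|\ge\rho_\nu\ge\sigma\varepsilon_\nu\ge K_1\varepsilon_\nu^{3/2}.\tag{3.19}$$
The proof of Proposition 3.8 remains valid for any larger $K_1$. By increasing $K$, we may therefore take $K_1$ as large as needed.

*Part (i).* Uniqueness and the linear rate follow from Lemma 3.1, and convergence follows from (3.1).

To prove (A.4), use the notation of subsection 3.1 in an arbitrary cycle. Given $\alpha$, write $H_k\alpha=\sum_it_id_i$. By (3.5) and (3.19), $\|t\|\le C\|H_k\alpha\|/(\sigma\varepsilon)$. Moreover, $d_i=H_k(\alpha^{i-1}-\alpha^i)$, where $\alpha^0:=0$ and shorter vectors are padded with zeros. As $H_k$ is injective and the $\alpha^i$ are bounded, $\|\alpha\|\le C\|t\|$.

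Thus the smallest singular value of $H_k$ is at least $c\sigma\varepsilon$. Since $H_k=-BX_k+O(\varepsilon^2)$ and $\varepsilon/\sigma\le\sqrt{\varepsilon_0}$, the same holds for $X_k$ with a smaller $c$. Together with $\|X_k\|=O(\varepsilon)$, this gives (A.4) with $M=O(1/\sigma)$.

*Part (ii).* For large $K_1$, (3.19) shows that the negative term in (3.7) is at most half the positive term. Hence
$$\Delta_k\ge c\,\|h^k\|^4/\varepsilon_\nu^2\ge c\,\sigma^2\|h^k\|^2\ge c\,\mu\|x^0\|\,\|h^k\|^2.$$

*Part (iii).* By (3.19), $\varepsilon_\nu^2\le\sqrt{\varepsilon_\nu}\|h^k\|$, so the first inequality follows from (3.6). Taylor's formula gives
$$f(g(x^k))=f(x^k)-\|h^k\|^2+\tfrac12\langle h^k,Bh^k\rangle+O(\varepsilon_\nu\|h^k\|^2).\tag{3.20}$$
The second inequality follows from this and the identity $1-\frac\ell2+\frac\omega2=\frac1{2\ell}$. ∎

*Proof of Theorem 3.4.* For $1\le k\le m$, the vector $y_{k-1}=x^k-\hat x^{k-1}$ equals $X_k$ times a vector whose last entry is $1$. By (A.4),
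$$\|y_{k-1}\|\ge\|X_k\|/M\ge\|x^1-x^0\|/M=\varepsilon/M.$$
Hence $(\mathrm R_m)$ holds for small $\varepsilon$. Lemma 3.1 gives $x^{m+1}\in\mathbb B_r(0)$ and $\|h^{m+1}\|\le(1-\mu)\varepsilon+O(\varepsilon^2)\le\varepsilon$. It therefore suffices to consider one cycle.

For $k<m$, we have $\|h^k\|\ge\|y_k\|\ge\varepsilon/M$. If $m\ge2$, then (3.2), (3.3), and (3.8) yield
$$\langle h^m,y_0\rangle=\|y_{m-1}\|^2+O(\varepsilon^3),$$
so $\|h^m\|\ge\varepsilon/(2M^2)$. If $m=1$ and $\ell<1$, then $\|h^1\|\ge(1-\ell)\varepsilon-O(\varepsilon^2)$. In both cases, (3.7) gives $\Delta_k\ge c\varepsilon^2$ for $1\le k\le m$ and small $\varepsilon$.

The case $m=1$, $\ell=1$ is treated in Appendix A. Example 5.2 shows that the exponent is optimal. ∎

## 4. A Monotone Function Value-Based Globalization

We now use the sufficient decrease test of the gradient method, as in the guarded scheme of Mai and Johansson [11]. This is the strict parameter choice in the ablation study of [12], which the local acceptance theorem of that paper does not cover.

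**Algorithm 4.1.** Proceed as in Algorithm 2.1, but accept the candidate $x^k_{\mathsf{AA}}:=\hat x^k+\hat h^k$ as $x^{k+1}$ only if
$$f(x^k_{\mathsf{AA}})\le f(x^k)-\frac1{2L}\|\nabla f(x^k)\|^2.\tag{4.1}$$
Otherwise set $x^{k+1}=g(x^k)$.

**Theorem 4.1.** *Let (A.1) hold and let $f$ be bounded below. Then Algorithm 4.1 satisfies*
$$\sum_k\|\nabla f(x^k)\|^2\le2L\big(f(x^0)-\inf f\big).$$
*If (A.2) and (A.3) also hold, there is a neighborhood $U'$ of $x^\star$ such that:*

*(i) If a cycle starts at $x^k\in U'$ and contains a rejection, then*
$$f(x^{k+m+1})-f(x^\star)\le C\big(f(x^k)-f(x^\star)\big)^2.$$

*(ii) If a cycle starts in $U'\cap\Omega$, then all candidates from that point on are accepted and $x^k\to x^\star$.*

*Proof.* Every iteration decreases $f$ by at least $\|\nabla f(x^k)\|^2/(2L)$, which proves the first claim.

Consider a cycle starting at $x^0\in U\setminus\{0\}$. Suppose that no candidate has been rejected before iteration $k\ge1$ and that $(\mathrm R_k)$ holds. By (3.6) and the expansion (3.20),
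$$f(x^k)-f(x^k_{\mathsf{AA}})-\tfrac12\|h^k\|^2\ge\tfrac12\langle h^k,Th^k\rangle-C\delta\|h^k\|\ge\tfrac12\|Th^k\|^2-C\delta\|h^k\|.$$
By (3.13), the candidate is accepted if $\|h^k\|\ge K_2\delta$ for a sufficiently large constant $K_2$. Enlarging $K_2$, we see from (3.3) that $(\mathrm R_{k-1})$ and $\|h^k\|\ge K_2\delta$ imply $(\mathrm R_k)$.

A cycle with a rejection therefore has a first index $j\in\{1,\dots,m\}$ with $\|h^j\|<K_2\delta$. No rejection precedes this index and $(\mathrm R_{j-1})$ holds, so $x^j\in\mathbb B_r(0)$. Monotonicity and (3.1) give $f(x^{m+1})\le f(x^j)=O(\varepsilon^4)$, whereas $f(x^0)\ge\mu\varepsilon^2/2$. This proves (i).

For (ii), (3.19) shows that the unmodified iteration satisfies $\|h^k\|\ge K_2\varepsilon_\nu^2$ throughout, provided $U'$ is small. All of its steps are therefore accepted. ∎

## 5. Sharpness of the Results

In all examples, $L=1$, $x^\star=0$, and $f(0)=0$.

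### 5.1. Constants and Exponents

**Example 5.1.** Let $f$ be a quadratic with at least $m+1$ distinct Hessian eigenvalues in $[\ell',\ell]\subset(0,1)$, the largest being $\ell$. Since $f(x^{k+1})\ge0$,
$$\Delta_k\le\frac{(1-\ell')^2}{2\ell'}\|\nabla f(x^k)\|^2,\qquad f(x^k)-f(x^{k+1})\le\frac1{2\ell'}\|\nabla f(x^k)\|^2.$$
Letting $\ell'\uparrow\ell$ shows that neither constant in Theorem 3.2(iii) can be replaced by a larger one depending only on $\ell$, $L$, and $m$.

**Example 5.2.** Let $n=m=1$, $f'(0)=0$, and $f''(x)=\max\{1-2|x|,\frac12\}$. Near zero, $g(x)=x|x|$. For a small initial point $x^0=t>0$,
$$x^1=t^2,\qquad g(x^1)=t^4,\qquad x^2=-\frac{t^3}{1-t-t^2}.$$
Since $g$ is odd, all later cycles have the same form up to sign. Thus (A.4) holds with $M=1$. We have $f(x^2)-f(g(x^1))=t^6/2+O(t^7)$, so the exponent in Theorem 3.4 is optimal.

### 5.2. Exceptional Initial Points

**Example 5.3.** Let $m\ge2$ and
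$$f(u,v)=\tfrac14u^2+\tfrac18v^2+\psi(u,v)\,u^2v.$$
Here $\psi$ is a smooth cutoff equal to $1$ near zero, rescaled to a support so small that $\frac18I\preceq\nabla^2f\preceq I$ everywhere. We show that $f(x^3)$ is unbounded as $x^0$ ranges over any neighborhood of zero.

Take $x^0=(t,\zeta t^2)$ with $\zeta\in[23,25]$. Divide the first coordinate of every iterate and residual by $t$, and the second by $t^2$. In these coordinates, the residual map is
$$(u,v)\mapsto-\big(u/2+2t^2uv,\ v/4+u^2\big),$$
and the least-squares norm is proportional to $(u^2+t^2v^2)^{1/2}$. The first two iterations depend continuously on $(\zeta,t)$, including at $t=0$. There,
$$h^0=(-\tfrac12,-1-\tfrac\zeta4),\qquad h^1=(-\tfrac14,-\tfrac{3\zeta}{16}),\qquad\alpha^1=2,$$
$$\hat x^1=(0,\tfrac\zeta2-2),\qquad y_1=(0,1-\tfrac\zeta8),\qquad u_1=(0,\tfrac{24-\zeta}{32}).$$

Let $J:=\det[h^1-h^0,u_1]$. If $J\ne0$, the next subproblem has a unique solution, $y_2=0$, and $x^3=\hat x^2$. By Cramer's rule, $Jx^3$ extends continuously to all these parameter values. At $t=0$, we have $J=(24-\zeta)/128$, and the second coordinate of $Jx^3$ is
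$$\frac14\Big[\frac{24-\zeta}{32}\Big(\frac\zeta2-2\Big)+\Big(1-\frac\zeta8\Big)^2\Big]>\frac34.$$

For each small fixed $t>0$, this coordinate is therefore at least $1/2$ on $[23,25]$, while $J$ changes sign. As $\zeta$ increases to the first zero of $J$, we get $\|x^3\|\to\infty$ and $\Delta_2\to-\infty$.

Thus (A.4) cannot simply be deleted from (1.1). In the original coordinates, these runs satisfy $\|\hat h^1\|\ge7\|h^0\|^2$ for small $t$. Hence the exponent $2$ in the hypothesis of Theorem 3.3 cannot be increased. Adding decoupled quadratic coordinates with zero initial values gives the same example with $p\ge N$.

### 5.3. The Role of Restarting

With a sliding window, $y_k$ is the point of smallest norm in $\operatorname{aff}\{h^j:\max\{0,k-m\}\le j\le k\}$, and no restart takes place.

**Proposition 5.4.** *For every $m\ge1$ and $R>0$, there are a quadratic $f(x)=\frac12\langle x,Bx\rangle$ on $\mathbb R^{m+1}$ with $0\prec B\prec I$, and initial points arbitrarily close to zero, for which windowed AA satisfies $f(x^{m+3})>R\,f(x^{m+2})>0$.*

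*Proof.* Let $B=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$ have distinct entries in $(0,1)$. Then $h^{k+1}=Ty_k$ for all $k$. For $\zeta>0$, set
$$l_i:=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i},\qquad q:=(1,\zeta,\dots,\zeta),\qquad h^0_i:=l_i/q_i.$$
Lagrange interpolation gives $\langle q,P(B)h^0\rangle=P(0)$ whenever $\deg P\le m$. For $j\le m$, both $h^j$ and $y_j$ have the form $P(B)h^0$ with $\deg P\le j$ and $P(0)=1$. They therefore lie in the hyperplane $E:=\{v:\langle q,v\rangle=1\}$.

In particular, $y_j\ne0$ and $\langle y_j,u_j\rangle=\langle y_j,By_j\rangle>0$. So the orthogonal vectors $d_1,\dots,d_m$ are nonzero, and $\operatorname{aff}\{y_0,\dots,y_m\}=E$. The window at iteration $m+1$ has affine hull $TE$, which gives
$$y_{m+1}=\frac{T^{-1}q}{\|T^{-1}q\|^2},\qquad h^{m+2}=\frac q{\|T^{-1}q\|^2}.$$

The polynomial interpolating $1/(1-\lambda)$ at the $\lambda_i$ is $\big(1-\prod_i\frac{\lambda-\lambda_i}{1-\lambda_i}\big)/(1-\lambda)$. Evaluating it at zero yields
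$$S:=\langle T^{-1}q,Bh^0\rangle=\sum_il_i\frac{\lambda_i}{1-\lambda_i}=(-1)^m\prod_{i=0}^m\frac{\lambda_i}{1-\lambda_i}\ne0.$$
Thus $Bh^0=h^0-h^1$ is orthogonal to $y_1,\dots,y_m$ but not to $y_{m+1}$. Hence $y_1,\dots,y_{m+1}$ are affinely independent. Direct substitution shows that their affine hull is $\{v:\langle\tilde q,v\rangle=1\}$, where
$$\tilde q:=q+\frac{\langle q,BT^{-2}q\rangle}S\,Bh^0.$$
As before, it follows that $h^{m+3}=\tilde q/\|T^{-1}\tilde q\|^2$.

Define
$$\Gamma:=\prod_{i\ge1}\frac{\lambda_i}{1-\lambda_i},\qquad A:=\sum_{i\ge1}\frac{\lambda_i}{(1-\lambda_i)^2},\qquad A':=\sum_{i\ge1}\frac1{(1-\lambda_i)^2}\ge A.$$
First let $\lambda_0\to0$. Then $S/\lambda_0\to(-1)^m\Gamma$, and $Bh^0/\lambda_0$ tends to a vector of the form $(1,O(1/\zeta),\dots,O(1/\zeta))$. Also, $2\lambda_0f(x^k)=(h^k_0)^2+O(\lambda_0)$.

Next let $\zeta\to\infty$. Then $\tilde q/\zeta^2\to(-1)^m(A/\Gamma,0,\dots,0)$ and $\|T^{-1}q\|^2/\zeta^2\to A'$. Therefore
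$$\lim_{\zeta\to\infty}\lim_{\lambda_0\to0}\frac{f(x^{m+3})}{f(x^{m+2})}=\Big(\frac{A'\Gamma}A\Big)^2\ge\Gamma^2.$$
Choosing $\lambda_1,\dots,\lambda_m$ near $1$ makes $\Gamma^2>R$. The ratio is unchanged when $x^0$ is rescaled. ∎

## 6. Conclusion

Near a nondegenerate minimizer with sufficiently many distinct Hessian eigenvalues, every accelerated step of AA-R is strictly better than a gradient step, for all initial points outside an explicit thin set. The conditioning hypothesis of [12] then holds automatically. When that hypothesis is assumed instead, the cubic error can be removed except in one boundary case, where its optimal order is six.

Our neighborhoods depend on $m$ and on the spectrum of the Hessian, and we have not optimized their size. We also leave open whether the exponent $3/2$ in the definition of $\Omega$ is best possible.

## Appendix A. Proof of Theorem 3.4 for $m=1$ and $\ell=L$

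Here the accelerated iterate is
$$x^2=g(x^1)+\beta h^1,\qquad\beta=\frac{\langle h^1,h^0-h^1\rangle}{\|h^0-h^1\|^2}.$$
Let $T_0$ and $T_1$ be the averages of $I-\nabla^2f$ over the segments $[x^0,x^1]$ and $[x^1,g(x^1)]$. Then
$$h^1=T_0h^0,\qquad h(g(x^1))=T_1h^1,\qquad0\preceq T_i\preceq(1-\mu)I,\qquad T_i=T+O(\varepsilon).$$
It follows that
$$0\le\beta\le\frac{\|h^1\|}{\mu\varepsilon},\qquad\|T_1h^1\|\ge\|T^2h^0\|-C\varepsilon^2\ge\gamma\|h^1\|-C'\varepsilon^2.$$
The descent lemma at $g(x^1)$, together with $T_1\succeq T_1^2$, gives
$$\Delta_1\ge\beta\Big(\|T_1h^1\|^2-\frac\beta2\|h^1\|^2\Big).$$
Fix a sufficiently large constant $K_3$ and let $\varepsilon$ be small. There are three cases.

- If $\|h^1\|\ge K_3\varepsilon^{3/2}$, then $\Delta_1\ge0$ by (3.7).
- If $K_3\varepsilon^2\le\|h^1\|<K_3\varepsilon^{3/2}$, then $\|T_1h^1\|\ge\frac\gamma2\|h^1\|$ and $\beta=O(\sqrt\varepsilon)$. Again $\Delta_1\ge0$.
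- If $\|h^1\|<K_3\varepsilon^2$, then $\Delta_1\ge-\frac12\beta^2\|h^1\|^2\ge-C\varepsilon^6$. ∎
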